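\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}

\title{A Short Proof of the Domain Invariance of Slow Koopman Modes\\
via Comparison with a Product Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the approximate domain invariance
theorem of Sad Saoud, Ngol\`e Mboula and Gouy-Pailler. The theorem concerns a
random walk built from entropic optimal transport between two Gaussian mixtures,
and bounds the variance of its slow modes over the high-density region of a
class. The original proof rests on estimates of the Sinkhorn scaling factors. We
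show that no such estimate is needed. Once the factors are absorbed into a product
measure, the theorem follows from one chain of elementary inequalities. The same
chain gives a stronger bound: the factor $e^{2\Delta C/\varepsilon}$ becomes
$e^{\Delta C/\varepsilon}$, the volume factor disappears, and only one of the two
leakage factors remains. A two-component example shows that the new exponent is
optimal.
\end{abstract}

\section{Introduction}
A classifier trained on a source domain can be reused on a target domain if its
features take about the same value on a given class in both. The DoDyn method of
Sad Saoud, Ngol\`e Mboula and Gouy-Pailler \cite{dodyn} looks for such features
among the slow eigenfunctions of a Koopman operator, whose underlying walk
follows an entropic optimal transport (OT) plan between the domains. Its main
guarantee \cite[Proposition~2]{dodyn} says that a normalized eigenfunction with
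eigenvalue $\lambda$ has variance at most an explicit multiple of $1-\lambda$ over
the union of the source and target cores of a class. The proof compares the plan
with the product of its marginals. The plan, however, is expressed through its
Sinkhorn scaling factors, which depend on the marginals only implicitly. These
factors must therefore be estimated first, and the resulting bound must then be
carried from the plan to the continuous kernel and to the cores.

\textbf{Contributions.} First, we prove the theorem in full by comparing the plan
with a different product measure, the one formed by the scaling factors
themselves. This comparison is immediate and holds in both directions, so we can
pass to the product measure and back without knowing anything about the factors.
Second, this argument improves the constant at no extra cost. Third, in a
complement that the main proof does not use, we show that the resulting
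dependence on the regularization is optimal.

\textbf{Notation.} Functions are real-valued, and integrals without a domain are
over $\mathbb{R}^d$. We write $|A|$ for the Lebesgue measure of a set $A$ and
$\mathbf{1}_A$ for its indicator. For a density $\nu$, the inner product of
$L^2(\nu)$ is $\langle f,h\rangle_\nu=\int fh\,\nu\,dx$. We consider one class $c$
at a time and omit most of the class subscripts used in \cite{dodyn}.

\section{Related Work}
\textbf{Spectral Domain Adaptation.} Spectral embeddings of discrete transport
plans were proposed in \cite{seot} and extended to the whole feature space in
\cite{dodyn}. The transfer of spectral features has also been analyzed for the
graphs that arise in contrastive learning \cite{haochen}. The only earlier proof
of the invariance theorem that we know of is that of \cite[Appendix~A.5]{dodyn}.
We keep two of its ingredients: the standard formula for the Dirichlet energy,
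and the removal of a cross term by centering at a target-side mean.

\textbf{Optimal Transport.} The closest argument in the OT literature is the
proof of strong concavity of the entropic dual by Rigollet and Stromme
\cite[Proposition~10 and Lemma~11]{rs}. They bound the dual potentials, pass to
the product of the marginals, and cancel a cross term by centering. As in
\cite{dodyn}, that choice of product measure requires a prior estimate of the
scalings, which is the step we remove.

\textbf{Comparison of Dirichlet Forms.} Transferring a variance inequality between
two measures with bounded density ratio is the perturbation idea of Holley and
Stroock \cite{hs}; see \cite{dsc} for Markov chains. Our proof applies this
classical idea to one class block of the plan. The optimal constant in
Proposition~\ref{prop:sharp} corresponds to the Birkhoff--Hopf coefficient
$(L-1)/(L+1)$ of a kernel with values in $[1,L]$ \cite{birkhoff,hopf}. No result
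from the works in this section is used in our proofs.

\section{Background}
We recall the setting of \cite{dodyn}.

\subsection{Entropic Transport Between Gaussian Mixtures}
Let $P_S=\sum_i\alpha_{Si}P_{Si}$ and $P_T=\sum_j\alpha_{Tj}P_{Tj}$ be finite
mixtures of Gaussian densities on $\mathbb{R}^d$ with positive weights, and let
$C_{ij}=\mathcal{W}_2^2(P_{Si},P_{Tj})$ be the squared Wasserstein distances between
components. For $\varepsilon>0$, the entropic plan $(\pi_{ij})$ minimizes
\[
\sum_{i,j}\pi_{ij}C_{ij}
+\varepsilon\sum_{i,j}\pi_{ij}\log\frac{\pi_{ij}}{\alpha_{Si}\alpha_{Tj}}
\]
over nonnegative matrices with row sums $\alpha_{Si}$ and column sums
$\alpha_{Tj}$. By the first-order optimality conditions \cite[Section~4.2]{pc},
it is the unique matrix with these sums that has the form
\begin{equation}\label{eq:sinkhorn}
\pi_{ij}=u_i\,e^{-C_{ij}/\varepsilon}\,v_j,\qquad u_i,v_j>0.
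\end{equation}
This factorization is also the starting point of \cite{dodyn}, and it is the only
outside result that our main proof uses. The plan is lifted to the density
\[
\pi(x,y)=\sum_{i,j}\pi_{ij}\,P_{Si}(x)\,P_{Tj}(y).
\]
Each component has integral one, so the marginals of $\pi$ are $P_S$ and $P_T$.

\subsection{Koopman Operator and Class Structure}
\begin{definition}[Koopman Operator and Energy]
Let $\nu=\frac12(P_S+P_T)$. For $f\in L^2(\nu)$, set
\[
(\K f)(x)=\frac{1}{2\nu(x)}\int\bigl[\pi(x,y)+\pi(y,x)\bigr]f(y)\,dy,
\qquad \E(f)=\langle f,f-\K f\rangle_\nu .
\]
\end{definition}
The density $\nu$ is the degree function $d(x)$ of \cite{dodyn}.

\begin{definition}[Class Quantities]
A class $c$ consists of nonempty sets $I$ and $J$ of source and target components
with common mass $m=\sum_{i\in I}\alpha_{Si}=\sum_{j\in J}\alpha_{Tj}$. Its
conditional densities and cost spread are
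\[
P_{S,c}=\frac1m\sum_{i\in I}\alpha_{Si}P_{Si},\qquad
P_{T,c}=\frac1m\sum_{j\in J}\alpha_{Tj}P_{Tj},\qquad
\Delta C=\max_{I\times J}C_{ij}-\min_{I\times J}C_{ij},
\]
and its worst-case leakages are
\[
\ell_S=\max_{i\in I}\frac{1}{\alpha_{Si}}\sum_{j\notin J}\pi_{ij},\qquad
\ell_T=\max_{j\in J}\frac{1}{\alpha_{Tj}}\sum_{i\notin I}\pi_{ij},\qquad
\ell=\max\{\ell_S,\ell_T\}<1 .
\]
For $\xi>0$, its cores are $\Omega_S=\{P_{S,c}\ge\xi\}$ and
$\Omega_T=\{P_{T,c}\ge\xi\}$. We put $U=\Omega_S\cup\Omega_T$,
$V^{\min}=\min\{|\Omega_S|,|\Omega_T|\}$, and
\[
\V_U(f)=\min_{b\in\mathbb{R}}\int_U\bigl(f(x)-b\bigr)^2\,dx .
\]
\end{definition}
When $|U|>0$, the minimum is attained at the uniform mean of $f$ over $U$. Thus
$\V_U$ is exactly the integrated variance of \cite{dodyn}.

\section{Domain Invariance by Product Comparison}
In this section, we state the invariance bound, explain its proof, and discuss
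its optimality.

\subsection{Variance Bound for Slow Modes}
\begin{proposition}[Approximate Domain Invariance]\label{prop:main}
For every class, every $\xi>0$ and every $f\in L^2(\nu)$,
\begin{equation}\label{eq:new}
\V_U(f)\ \le\ \frac{2\,e^{\Delta C/\varepsilon}}{m\,\xi\,(1-\ell)}\;\E(f).
\end{equation}
In particular, if $\K f=\lambda f$ and $V^{\min}>0$, then
\begin{equation}\label{eq:old}
\V_U(f)\ \le\
\frac{4(1-\lambda)\,e^{2\Delta C/\varepsilon}}
{V^{\min}\,m\,\xi^2\,(1-\ell_S)(1-\ell_T)}\;\|f\|_{L^2(\nu)}^2 .
\end{equation}
\end{proposition}

Inequality \eqref{eq:old} is \cite[Proposition~2]{dodyn}. The idea of the proof is
that, by \eqref{eq:sinkhorn}, the part of $\pi$ belonging to the class lies
between a product $p(x)q(y)$ and $e^{\Delta C/\varepsilon}$ times that product. If
$b$ is the $q$-weighted mean of $f$, then
\[
(f(x)-b)^2+(f(y)-b)^2\qquad\text{and}\qquad (f(x)-f(y))^2
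\]
have the same integral against the product. The first expression controls the
variance over both cores at once, and the second is the integrand of the energy.
The complete proof is in Appendix~\ref{app:main}.

\textbf{Comparison with the Original Proof.} The argument of \cite{dodyn} bounds
each scaling factor from below and the product of their sums from above. It
combines these into an entrywise bound on the plan
\cite[Proposition~3]{dodyn}, and then into a uniform bound on the affinity kernel
over $\Omega_S\times\Omega_T$. None of these four estimates is needed here, and
the comparison that replaces them only restates the definition of $\Delta C$.
The volume-weighted decomposition of an integral over $\Omega_S\times\Omega_T$
also disappears, since the cores enter \eqref{eq:new} only through
$\xi\mathbf{1}_U\le P_{S,c}+P_{T,c}$. The constant improves by the factor
\[
\frac{2\,e^{\Delta C/\varepsilon}}{\xi V^{\min}\,(1-\min\{\ell_S,\ell_T\})}
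\ \ge\ 2\,e^{\Delta C/\varepsilon}.
\]

\subsection{Optimal Dependence on the Regularization}
A small variation of the argument gives the best constant in a version of the
bound that has no density threshold.

\begin{proposition}[Optimal Constant]\label{prop:sharp}
For every class and every $f\in L^2(\nu)$,
\begin{equation}\label{eq:sharp}
m(1-\ell)\,\min_{b\in\mathbb{R}}\int(f-b)^2\,(P_{S,c}+P_{T,c})\,dx
\ \le\ \bigl(1+e^{\Delta C/\varepsilon}\bigr)\,\E(f).
\end{equation}
For each positive value of $\Delta C/\varepsilon$, there is a family of mixtures and
nonconstant eigenfunctions along which the ratio of the two sides of
\eqref{eq:sharp} tends to one. Along this family, for suitable thresholds $\xi$,
the left side of \eqref{eq:new} is eventually at least $1/9$ of its right side.
\end{proposition}

Hence the factor $e^{\Delta C/\varepsilon}$ in \eqref{eq:new} cannot be replaced by
$Ae^{\theta\Delta C/\varepsilon}$ for any constants $A$ and $\theta<1$, even for
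eigenfunctions. The proof is in Appendix~\ref{app:sharp}.

\section{Conclusion}
The invariance theorem of \cite{dodyn} follows from the fact that a class block
of an entropic plan is within a factor $e^{\Delta C/\varepsilon}$ of a product
measure. Using this fact directly shortens the proof and gives the optimal
exponent. The proof of Proposition~\ref{prop:main} uses neither the Gaussian
form of the components nor the form of the cost, so it applies to any finite
mixtures of densities and any real cost matrix.

\begin{thebibliography}{9}
\bibitem{birkhoff} G.~Birkhoff. Extensions of Jentzsch's theorem.
\emph{Trans. Amer. Math. Soc.}, 85:219--227, 1957.

\bibitem{dsc} P.~Diaconis and L.~Saloff-Coste. Comparison theorems for reversible
Markov chains. \emph{Ann. Appl. Probab.}, 3:696--730, 1993.

\bibitem{haochen} J.~Z. HaoChen, C.~Wei, A.~Kumar, and T.~Ma. Beyond separability:
Analyzing the linear transferability of contrastive representations to related
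subpopulations. arXiv:2204.02683, 2022.

\bibitem{hs} R.~Holley and D.~Stroock. Logarithmic Sobolev inequalities and
stochastic Ising models. \emph{J. Stat. Phys.}, 46:1159--1194, 1987.

\bibitem{hopf} E.~Hopf. An inequality for positive linear integral operators.
\emph{J. Math. Mech.}, 12:683--692, 1963.

\bibitem{pc} G.~Peyr\'e and M.~Cuturi. Computational optimal transport.
\emph{Found. Trends Mach. Learn.}, 11:355--607, 2019.

\bibitem{rs} P.~Rigollet and A.~J. Stromme. On the sample complexity of entropic
optimal transport. arXiv:2206.13472, 2022.

\bibitem{dodyn} A.~D. Sad Saoud, F.~M. Ngol\`e Mboula, and C.~Gouy-Pailler.
Learning transferable representations across distributional shifts via Koopman
operator and optimal transport. arXiv:2611.40883, 2026.

\bibitem{seot} A.~D. Sad Saoud, F.~M. Ngol\`e Mboula, and H.~Slimani. Beyond
mapping: Domain-invariant representations via spectral embedding of optimal
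transport plans. arXiv:2601.13350, 2026.
\end{thebibliography}

\appendix
\section{Proofs of the Propositions}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}
Let $L=e^{\Delta C/\varepsilon}$ and $k=\min_{I\times J}e^{-C_{ij}/\varepsilon}$, and
define
\[
\pi_c(x,y)=\sum_{i\in I,\,j\in J}\pi_{ij}P_{Si}(x)P_{Tj}(y),\qquad
p=k\sum_{i\in I}u_iP_{Si},\qquad q=\sum_{j\in J}v_jP_{Tj}.
\]
Since $k\le e^{-C_{ij}/\varepsilon}\le Lk$ on $I\times J$, the factorization
\eqref{eq:sinkhorn} gives, term by term,
\begin{equation}\label{eq:compare}
p(x)q(y)\ \le\ \pi_c(x,y)\ \le\ L\,p(x)q(y).
\end{equation}
Every mixture component is at most a constant multiple of $\nu$, so all integrals
below converge absolutely. Let $g=f-b$, with the constant $b$ chosen so that
$\int gq\,dy=0$. Then
\begin{align*}
m(1-\ell)\,\xi\,\V_U(f)
&\overset{\text{(a)}}{\le} m(1-\ell)\int g^2\,(P_{S,c}+P_{T,c})\,dx\\
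&\overset{\text{(b)}}{\le} \iint\bigl(g(x)^2+g(y)^2\bigr)\,\pi_c(x,y)\,dx\,dy\\
&\overset{\text{(c)}}{\le} L\iint\bigl(g(x)^2+g(y)^2\bigr)\,p(x)q(y)\,dx\,dy\\
&\overset{\text{(d)}}{=} L\iint\bigl(f(x)-f(y)\bigr)^2\,p(x)q(y)\,dx\,dy\\
&\overset{\text{(e)}}{\le} L\iint\bigl(f(x)-f(y)\bigr)^2\,\pi(x,y)\,dx\,dy
\ \overset{\text{(f)}}{=}\ 2L\,\E(f).
\end{align*}
The steps are justified as follows.
\begin{itemize}
\item[(a)] We have $\V_U(f)\le\int_U g^2\,dx$ and
$\xi\mathbf{1}_U\le P_{S,c}+P_{T,c}$.
\item[(b)] By the definition of $\ell$, $\sum_{j\in J}\pi_{ij}\ge(1-\ell)\alpha_{Si}$
for $i\in I$. So the first marginal of $\pi_c$ is at least $m(1-\ell)P_{S,c}$.
Likewise, the second is at least $m(1-\ell)P_{T,c}$.
\item[(c)] This is the upper bound in \eqref{eq:compare}.
\item[(d)] We have $f(x)-f(y)=g(x)-g(y)$, and the cross term of the square
integrates to $-2\bigl(\int gp\bigr)\bigl(\int gq\bigr)=0$.
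\item[(e)] This is the lower bound in \eqref{eq:compare}, together with
$\pi_c\le\pi$.
\item[(f)] Expanding the square, the integral equals
$\int f^2(P_S+P_T)-2\iint f(x)f(y)\pi(x,y)
=2\langle f,f\rangle_\nu-2\langle f,\K f\rangle_\nu$.
\end{itemize}
This proves \eqref{eq:new}. If $\K f=\lambda f$, then
$0\le\E(f)=(1-\lambda)\|f\|_{L^2(\nu)}^2$, and \eqref{eq:old} follows from
\eqref{eq:new} because
\[
2L\le4L^2,\qquad (1-\ell_S)(1-\ell_T)\le1-\ell,\qquad
\xi V^{\min}\le\int_{\Omega_S}P_{S,c}\,dx\le1. \tag*{$\square$}
\]

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
\textbf{Upper bound.} Keep the notation of Appendix~\ref{app:main}, and set
$D_\pm=\iint(g(x)\pm g(y))^2\pi_c(x,y)\,dx\,dy$. The two squares have the same
integral against $p(x)q(y)$, so \eqref{eq:compare} gives $D_+\le LD_-$. By (b),
$\pi_c\le\pi$ and (f),
\[
m(1-\ell)\int g^2(P_{S,c}+P_{T,c})\,dx
\le\frac{D_++D_-}{2}\le\frac{1+L}{2}\,D_-\le(1+L)\,\E(f).
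\]

\textbf{A two-component example.} Take $d=1$ and $0<\sigma<1$. Let $P_\pm$ be the
density of $\mathcal{N}(\pm1,\sigma^2)$, and let $P_S=P_T=\nu=\frac12(P_++P_-)$.
Put all components in one class, so that $m=1$ and $\ell=0$. The costs are $0$
for equal signs and $4$ for opposite signs. Hence $\Delta C/\varepsilon=4/\varepsilon$
can be any positive number.

Let $\tau=(L-1)/(L+1)$. The matrix $\pi_{ij}=(1+\tau ij)/4$, indexed by
$i,j\in\{\pm1\}$, has the required row and column sums and is proportional to
$e^{-C_{ij}/\varepsilon}$. It is therefore the entropic plan, and
\[
\pi(x,y)=\nu(x)\nu(y)\bigl(1+\tau f(x)f(y)\bigr),\qquad
f(x)=\frac{P_+(x)-P_-(x)}{P_+(x)+P_-(x)}=\tanh(x/\sigma^2).
\]
Write $s=\|f\|_{L^2(\nu)}^2$. Since $\int f\nu\,dx=0$, we get $\K f=\tau s f$ and
$\E(f)=(1-\tau s)s$. For a standard normal variable $Z$, dominated convergence
gives $s=\mathbb{E}\tanh^2\bigl((1+\sigma Z)/\sigma^2\bigr)\to1$ as $\sigma\to0$.
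Thus $\E(f)\to1-\tau=2/(1+L)$. The left side of \eqref{eq:sharp} equals $2s$, so
both sides tend to $2$.

\textbf{Variance over the core.} Let $\gamma=0.2419\ldots$ be the standard normal
density at $1$, and take $\xi=\gamma/(2\sigma)$. The set $U$ is symmetric about
$0$ and contains the two disjoint intervals of radius $\sigma$ around $\pm1$. As
$f$ is odd,
\[
\xi\,\V_U(f)=\xi\int_Uf^2\,dx
\ \ge\ 2\gamma\tanh^2\Bigl(\frac{1-\sigma}{\sigma^2}\Bigr)
\ \longrightarrow\ 2\gamma>\frac49 .
\]
On the other hand, $\xi$ times the right side of \eqref{eq:new} is
$2L\,\E(f)\to4L/(1+L)<4$. The ratio of the two sides of \eqref{eq:new} therefore
exceeds $1/9$ for all small $\sigma$. \hfill$\square$

\end{document}
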